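# The Trade-off Between Speed and Outlier Sensitivity in Sequential Greedy Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study Zhang's sequential greedy algorithm over a convex hull, with exact minimization at each step, on classification problems that are separable with a small margin $\gamma$. The loss may be any convex nonincreasing function chosen from $\gamma$ and the number of rounds $k$. Suppose that its slopes at margins $-2\gamma$ and $-\gamma$ differ by a factor of at most $e^r$, where $r\ge1$. When $\gamma^2k$ exceeds an absolute constant, we prove that the best worst-case classification error over all such losses is $\exp(-\Theta(\min\{\gamma^2k,\gamma\sqrt{rk}\}))$. In particular, the optimally scaled logistic loss has worst-case error $\exp(-\Theta(\gamma\sqrt k))$, and exponential decay requires a loss that is exponentially sensitive to outliers. The lower bound uses real-valued base classifiers and needs no smoothness of the loss.

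**Keywords—** Boosting, greedy approximation, logistic loss, lower bounds, margins.

## I. Introduction

A boosting procedure built on the exponential loss gives very large weight to badly misclassified examples. This makes it fast on separable data [2] and fragile in the presence of outliers. The logistic loss [4] is the usual remedy. This paper asks how much speed such a remedy must cost.

Zhang [1] analyzed both losses with one greedy algorithm over the convex hull of the base classifiers. On data with margin $\gamma$, he proved that a suitably scaled exponential loss gives error at most $\exp(-\gamma^2(k+2)/36)$ after $k$ rounds. His bound for the logistic loss gives only $O(\ln^2(\gamma^2k)/(\gamma^2k))$. He also remarked, without proof, that other losses will not give exponential decay [1, Sec. V-C.1]. Thus the logistic rate was left anywhere between polynomial and exponential.

We show that, for small $\gamma$ and the best scale, this rate is $\exp(-\Theta(\gamma\sqrt k))$. More generally, we determine the order of the best error exponent under a bound on the growth of the loss at negative margins. The resulting trade-off runs from the logistic loss to Adaboost. It proves Zhang's remark for Lipschitz losses and for powers of the hinge loss, whatever their scale. All rates are worst-case over distributions, with the loss chosen first.

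Earlier work on logistic-type boosting mostly gives upper bounds for unconstrained procedures. Guarantees polynomial in $1/\varepsilon$ for reaching error $\varepsilon$ appear in [5], [6]. Telgarsky [7], [8] proved linear convergence on a fixed separable sample, with constants that can be exponential in the sample size. The closest upper bound that we know is due to Axiotis and Sviridenko [9]. On data with margin $\gamma$, their theorems give variants of greedy coordinate descent that use $O(\gamma^{-2}\ln^3(1/\varepsilon))$ base classifiers. We show that $O(\gamma^{-2}\ln^2(1/\varepsilon))$ rounds of Zhang's algorithm suffice, and that this order is necessary.

On the negative side, Freund [3] showed that boosting needs $\Omega(\gamma^{-2}\ln(1/\varepsilon))$ rounds. That bound, like the standard lower bound for Frank–Wolfe methods [10], expresses a limit of sparse combinations and cannot separate one loss from another. Long and Servedio [11] showed that convex losses can fail under label noise, whereas our examples have no noise. Boosters that cap their weights by projection [12] are not instances of Zhang's algorithm, and our lower bound does not apply to them.

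Our upper bounds combine the averaging argument of [1] with the practice of bounding the curvature of a loss by its lower derivatives [7], [9], [13]. The lower bound uses the zigzagging of conditional gradient methods [14]. It also prescribes the iterates first and derives the base classifiers from them, as in lower bounds for matching pursuit [15]. The new ingredient is a population of examples that sustains the zigzag for an arbitrary convex loss while the error falls through many orders of magnitude.

Section II states the problem and the main result. Sections III and IV prove the upper and lower bounds. Section V applies them to specific losses, and Section VI concludes.

## II. Greedy Boosting over a Convex Hull

A *problem* consists of a probability measure on pairs $(x,y)$, with $y\in\{\pm1\}$, and a finite set $S$ of measurable predictors with values in $[-1,1]$. We identify a predictor $v$ with the random variable $yv(x)$, so that its error is $P(v\le0)$. Any finite set of $[-1,1]$-valued random variables arises in this way. The problem has *margin* $\gamma\in(0,1]$ if some $w\in\mathrm{co}(S)$ satisfies $w\ge\gamma$ almost surely.

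A *loss* is a convex nonincreasing function $\ell:\mathbb R\to\mathbb R$. Put $f(v)=E\,\ell(v)$. We consider the algorithm of [1] with zero tolerance.

**Algorithm II.1.** Given $v^0\in S$, for $t=1,\dots,k$ let $v^t$ minimize $f$ over the set
$$\{(1-\alpha)v^{t-1}+\alpha u:\ u\in S,\ 0\le\alpha\le1\}.$$

Let $e_k(\ell,\gamma)$ be the supremum of $P(v^k\le0)$ over all problems with margin $\gamma$ and all runs of the algorithm.

Let $\psi$ be the negative of the left derivative of $\ell$. It is nonnegative, nonincreasing and left-continuous, and
$$\ell(z+x)\ge\ell(z)-\psi(z)x\qquad\text{for all }z,x.\tag{1}$$
In boosting terms, $\psi(z)$ is the weight of an example with margin $z$. We use a local and a global measure of sensitivity to outliers:
$$r_\gamma(\ell)=\ln\frac{\psi(-2\gamma)}{\psi(-\gamma)},\qquad R(\ell)=\frac{\psi(-1)}{\psi(0)}.$$
Each is $+\infty$ if its denominator vanishes. For $\ln(1+e^{-Az})$ we have $r_\gamma\le\ln2$ and $R\le2$ at every scale $A>0$. For $e^{-Az}$ we have $r_\gamma=\gamma A$ and $R=e^A$.

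We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

**Theorem II.1.** There are absolute constants $\gamma_0,C_0>0$ such that the following hold for $0<\gamma\le\gamma_0$.

(a) If $r\ge1$ and $\gamma^2k\ge C_0$, then
$$-\ln\inf_{\ell:\ r_\gamma(\ell)\le r}e_k(\ell,\gamma)\ \asymp\ \min\{\gamma^2k,\ \gamma\sqrt{rk}\}.$$

(b) If $R\ge2$ and $\gamma^2k\ge C_0\ln(R/\gamma)\ln(1/\gamma)$, then
$$-\ln\inf_{\ell:\ R(\ell)\le R}e_k(\ell,\gamma)\ \asymp\ \gamma\sqrt{k\Big(1+\frac{\ln R}{\ln(1/\gamma)}\Big)}.$$

*Remark II.1.* A large value of $r=r_\gamma(\ell)$ does cause fragility. Let $\gamma<1/4$, and take one clean point and one outlier of probability $4\gamma e^{-r}$. Let $S=\{w,u\}$ have margins $w=(\gamma,-1)$ and $u=(-\gamma,-2\gamma)$ on these points. By (1), $u$ is the unique minimizer of $f$ on $\mathrm{co}(S)$. It misclassifies both points, although $w$ errs only on the outlier.

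## III. One Step Analysis and Upper Bounds

The analysis in [1] bounds the second-order term of a step by a constant. We bound it by the total weight $E\psi(v)$, which allows the margin to absorb it.

**Lemma III.1.** Suppose that $\psi$ is positive and differentiable with $|\psi'|\le B\psi$, and that the problem has margin $\gamma$. For $0\le\eta\le\min\{1,1/(2B)\}$,
$$f(v^{t+1})\le f(v^t)-\eta\,E\big[\psi(v^t)(\gamma-4B\eta-v^t)\big].\tag{2}$$

*Proof.* If $B|x|\le1$, then
$$\ell(z+x)-\ell(z)+\psi(z)x\le\psi(z)\frac{e^{B|x|}-1-B|x|}{B}\le B\psi(z)x^2.$$
Averaging over a representation of $w$ gives $u\in S$ with $E[\psi(v^t)u]\ge\gamma E\psi(v^t)$. Apply the inequality with $z=v^t$ and $x=\eta(u-v^t)$, noting that $|x|\le2\eta$. □

For the logistic loss this gives an explicit bound at once.

**Theorem III.1.** Let $\ell(z)=\ln(1+e^{-Az})$ with $A\ge1/2$. On every problem with margin $\gamma$,
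$$f(v^k)\le e^{-\gamma A/2}+(A+1)e^{-\gamma k/(8A)}.$$
For $A=\sqrt k/2$, it follows that $e_k(\ell,\gamma)\le(3+\sqrt k)e^{-\gamma\sqrt k/4}$.

*Proof.* Use (2) with $B=A$ and $\eta=\gamma/(8A)$. By (1), $\psi(z)(\gamma/2-z)\ge\ell(z)-\ell(\gamma/2)$. Hence
$$f(v^{t+1})\le(1-\eta)f(v^t)+\eta\,\ell(\gamma/2).$$
Iterate, using $f(v^0)\le A+1$ and $\ell(\gamma/2)\le e^{-\gamma A/2}$. Finally, $P(v\le0)\le f(v)/\ln2$. □

To obtain the whole trade-off, we use losses that grow like a $p$th power at negative margins. For real $p$ with $1\le p\le\gamma^2k$, define
$$A=\sqrt{pk},\qquad T=\gamma A,\qquad \varphi(z)=1+\frac{\ln(1+e^{-Az})}{T},\qquad \ell_p=\varphi^p-1.$$
Note that $p\le T$ and $A\le\gamma k$. The loss $\ell_1$ is a positive multiple of a logistic loss.

Put $\sigma(z)=-\varphi'(z)=1/(\gamma(1+e^{Az}))$, so that $\psi=p\varphi^{p-1}\sigma$. We have $\varphi\ge1$ and $\sigma\le1/\gamma$ everywhere, and $\sigma(z)\ge1/(2\gamma)$ for $z\le0$. These facts give
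$$r_\gamma(\ell_p)\le p\ln2,\qquad R(\ell_p)\le2(1+1/\gamma)^{p-1},\tag{3}$$
and
$$|\psi'|\le\Big(\frac{p-1}{\gamma}+A\Big)\psi\le2A\psi,\qquad \varphi(z)\le2+\frac{\max\{-z,0\}}{\gamma}.\tag{4}$$

**Theorem III.2.** We have $e_k(\ell_p,\gamma)\le3T\,66^p\,e^{-T/256}$. In particular, if $\gamma^2k\ge10^8p$, then
$$e_k(\ell_p,\gamma)\le\exp(-\gamma\sqrt{pk}/512).$$

*Proof.* The first half of the run removes the effect of the starting point. Let $F_t=(E\varphi(v^t)^p)^{1/p}$. For $0\le\eta\le1/(4A)$, put $z_\eta=\gamma-8A\eta$. Convexity gives $\sigma(z)(z_\eta-z)\ge\varphi(z)-\varphi(z_\eta)$, and Hölder's inequality gives $E\varphi(v^t)^{p-1}\le F_t^{p-1}$. Hence (2), with $B=2A$, implies
$$F_{t+1}^p\le F_t^p-\eta pF_t^{p-1}\big(F_t-\varphi(z_\eta)\big)\le\big((1-\eta)F_t+\eta\varphi(z_\eta)\big)^p.$$
By (4),
$$F_{t+1}-2\le(1-\eta)(F_t-2)+8A\eta^2/\gamma,\qquad F_0-2\le1/\gamma.$$
Induction with $\eta=2/(t+32A)$ gives
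$$F_t-2\le\frac{32A}{\gamma(t+32A)}.$$
Since $A\le\gamma k$, we obtain $f(v^{\lfloor k/2\rfloor})\le66^p$.

For the second half, we claim that
$$\psi(z)(\gamma/2-z)\ge\frac p8\,\ell_p(z)-e^{-T/4}\qquad\text{for all }z.\tag{5}$$
For $z\le0$, this follows from
$$\sigma(z)(\gamma/2-z)\ge\frac14+\frac{|z|}{2\gamma}\ge\frac{\varphi(z)}8.$$
For $z\ge0$, we have $\ell_p\le p\varphi^{p-1}(\varphi-1)\le2\psi/A$, so $p\ell_p/8\le\gamma\psi/4$. Also $\varphi^{p-1}\le2$ there, so $\psi(z)\le2Ae^{-Az}$. Therefore
$$\psi(z)(\gamma/2-z)-\frac p8\ell_p(z)\ge\psi(z)(\gamma/4-z)\ge-\frac2e\,e^{-T/4},$$
which proves (5).

Now take $\eta=\gamma/(16A)$ in (2) to get
$$f(v^{t+1})\le(1-p\eta/8)f(v^t)+\eta e^{-T/4}.$$
At least $k/2$ steps remain, and $p\eta k/16=T/256$. Thus
$$f(v^k)\le66^pe^{-T/256}+8e^{-T/4}\le2\cdot66^pe^{-T/256}.$$
Markov's inequality and $\ell_p(0)\ge(\ln2)/T$ give the first assertion. If $\gamma^2k\ge10^8p$, then $T\ge10^4p$ and $3T\,66^p\le e^{T/512}$. □

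## IV. Lower Bounds on the Rate of Convergence

Moderate growth of $\psi$ on a single interval $[-2s,-s]$ is enough to slow the algorithm down.

**Theorem IV.1.** There are absolute constants $\gamma_0,C>0$ with the following property. Let $0<\gamma\le\gamma_0$, $\gamma\le s\le1/100$, $k\ge1$ and $1\le r\le Q$. Let $\ell$ be a loss with
$$\psi(-\gamma)>0,\qquad\psi(-2s)\le e^r\psi(-s),\qquad\psi(-2s)\le e^Q\psi(-\gamma).\tag{6}$$
Then there is a problem with margin $\gamma$ and $|S|\le k+3$ in which $f$ has a unique minimizer $v^0$ over $S$. The iterates $v^1,\dots,v^k$ from this starting point are uniquely determined, and
$$P\big(v^t\le-\gamma\text{ for all }t\le k\big)\ge\frac\gamma s\exp\big(-C(Q+\gamma\sqrt{rk})\big).$$

The construction has two types of example. Those of the first type wait at margin $-2s$ and are corrected a few at a time. Those of the second type wait where the loss is sharply curved. On the second type, every base classifier other than $v^0$ fluctuates strongly, which rules out long steps. At each round one classifier cancels the fluctuation left by the preceding round, so the algorithm prefers it. That classifier does nothing for the examples that are still waiting.

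### A. Parameters and a first case

Let $K\ge6400$ be a sufficiently large absolute constant, and let $\gamma_0=K^{-2}$. Constants in $O(\cdot)$ are absolute and independent of $K$. Define
$$N=\Big\lceil\frac{Q+\gamma\sqrt{rk}}{10\gamma^2}\Big\rceil,\qquad L=10K\gamma^2N,\qquad h=\frac\gamma L,\qquad\eta=\frac1{10N},\qquad\delta=\frac{30r}N.$$
Then $K(Q+\gamma\sqrt{rk})\le L\le K(Q+\gamma\sqrt{rk})+1$. Direct substitution gives
$$\frac{\gamma h}\eta=\frac1K,\qquad\frac\eta h=K\gamma\le\frac1K,\qquad\eta,\delta\le\frac1K,\qquad\frac{5\gamma}{Nh}\ge2\delta,\qquad\delta(N+k)\le2L.\tag{7}$$
For the last inequality, use $\delta k=300K\gamma^2rk/L$ and $L^2\ge K^2\gamma^2rk$. It suffices to prove the theorem with lower bound $(\gamma/4s)e^{-6L}$.

Suppose first that $\psi(2\gamma)\ge e^{-6L}\psi(-\gamma)$. Take two points with probabilities $1-\nu$ and $\nu=e^{-6L}/4$. Let $S=\{u,w\}$, where $u=(2\gamma,-\gamma)$ and $w=(\gamma,\gamma)$. By (1), for $\alpha>0$,
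$$f((1-\alpha)u+\alpha w)-f(u)\ge\alpha\gamma\big[(1-\nu)\psi(2\gamma)-2\nu\psi(-\gamma)\big]>0.$$
So the algorithm starts and stays at $u$, and the theorem holds. From now on we assume
$$\psi(2\gamma)<e^{-6L}\psi(-\gamma).\tag{8}$$

### B. A point of large curvature

The function $\psi(z)e^{z/h}$ is upper semicontinuous, so it has a maximizer $z_0$ on $[-2\gamma,4\gamma]$. Comparison with its value at $-\gamma$ excludes $[-2\gamma,-3\gamma/2]$ by (6), and excludes $[2\gamma,4\gamma]$ by (8). Thus $-3\gamma/2<z_0<2\gamma$. Writing $\psi_0=\psi(z_0)$, we have
$$\psi_0\ge e^{-3L}\psi(-\gamma),\qquad\psi(z)\le\psi_0e^{-(z-z_0)/h}\quad\text{on }[-2\gamma,4\gamma].\tag{9}$$

To handle an irregular loss, we spread out the examples. Fix a $C^2$ probability density $\omega$ supported in $[-2,2]$, with $\omega\ge1/4$ on $[-1,1]$. Let $\zeta/h$ have density $\omega$, and put $\bar\ell(z)=E\,\ell(z+\zeta)$. This function is convex, nonincreasing and $C^3$. Differentiating the density in $\bar\ell'(z)=-E\psi(z+\zeta)$ gives
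$$|\bar\ell^{(j)}(z)|=O\big(h^{1-j}\psi(z-2h)\big),\qquad j=1,2,3.\tag{10}$$
The second derivative is the integral of the shifted density against the nonnegative measure $-d\psi$. By (9),
$$\bar\ell''(z_0)\ge\frac{\psi(z_0)-\psi(z_0+h)}{4h}\ge\frac{\psi_0}{8h}.\tag{11}$$

### C. The construction

Let $q=e^{-\delta}$. An example consists of the following independent variables:

- a type, 1 or 2, with probabilities $P_1,P_2$ specified below;
- an integer release time $\tau\ge-N$, with $P(\tau=i)=(1-q)q^{i+N}$;
- the variable $\zeta$;
- uniform signs $\xi_0,\dots,\xi_k,\xi_*$.

We write $E_1,E_2$ for expectation conditional on the type. For $0\le t\le k$ and $1\le j\le N$,
$$\pi_t:=P(\tau\ge t)=q^{N+t}\ge e^{-2L},\qquad P(t-\tau=j)=(1-q)q^{-j}\pi_t.\tag{12}$$

Define
$$m_t=\begin{cases}\min\{3s,\ -2s+5s(t-\tau)_+/N\}&\text{on type 1},\\ \min\{3\gamma,\ z_0+5\gamma(t-\tau)_+/N\}&\text{on type 2}.\end{cases}$$
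This sequence is nondecreasing in $t$. Its increments are at most $50s\eta$ on type 1 and $50\gamma\eta$ on type 2.

Let $a_0=1$, and let $a_1,\dots,a_k\in[1/2,3/2]$ be numbers to be chosen. The intended iterates are
$$v^t=m_t\ \text{ on type 1},\qquad v^t=m_t+\zeta+\frac{\eta a_t\xi_t}{4}\ \text{ on type 2}.$$
The set $S$ consists of
$$u_0=v^0,\qquad u_t=v^{t-1}+\frac{v^t-v^{t-1}}\eta\quad(1\le t\le k),$$
together with $g_+$ and $g_-$, where $g_\pm=3\gamma$ on type 1 and $g_\pm=3\gamma+\zeta\pm\xi_*/2$ on type 2.

Each $u\in S$ has the form
$$u=\mu\ \text{ on type 1},\qquad u=\mu+\zeta+X/4\ \text{ on type 2}.\tag{13}$$
Here $\mu$ depends only on the type and $\tau$. It lies in $[-2s,53s]$ on type 1 and in $[-2\gamma,53\gamma]$ on type 2. The variable $X$ is
$$\eta\xi_0\ \text{ for }u_0,\qquad a_i\xi_i-(1-\eta)a_{i-1}\xi_{i-1}\ \text{ for }u_i\ (i\ge1),\qquad\pm2\xi_*\ \text{ for }g_\pm.$$
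Since $|X|\le3$, all members of $S$ take values in $[-1,1]$. The problem has margin $\gamma$ because $(g_++g_-)/2\ge3\gamma-2h\ge\gamma$.

Finally, put
$$W=(1-q)\sum_{j=1}^Nq^{-j}\psi(-2s+5sj/N),$$
$$H=\bar\ell''(z_0)+(1-q)\sum_{j=1}^Nq^{-j}\bar\ell''\big(\min\{3\gamma,z_0+5\gamma j/N\}\big).$$
Both are positive. Choose $P_1+P_2=1$ so that $50s\eta WP_1=\eta^2HP_2/16$, and set
$$G_t=50s\eta WP_1\pi_t=\eta^2HP_2\pi_t/16.$$
We measure the change of $f$ at step $t$ in units of $G_t$.

### D. Estimates for the two types

**Lemma IV.1.** We have $P_1\ge(\gamma/2s)e^{-4L}$. For $1\le t\le k$,
$$P_1E_1[\psi(m_t)(m_t-m_{t-1})]=G_t,\qquad55s\eta\,P_1E_1\psi(m_{t-1})\le1.2\,G_t.\tag{14}$$

*Proof.* A type 1 example moves at step $t$ exactly when $1\le t-\tau\le N$, and then it moves by $50s\eta$. So the identity follows from (12).

Keeping the first $\lfloor N/5\rfloor\ge N/6$ terms of $W$ gives
$$W\ge(e^{5r}-1)\psi(-s)\ge50\psi(-2s).$$
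By (8) and (12), $\psi(3s)\le\pi_{t-1}\psi(-2s)$. Hence
$$E_1\psi(m_{t-1})\le\pi_{t-1}\psi(-2s)+\pi_{t-1}W+\psi(3s)\le1.04\,e^\delta\pi_tW,$$
which proves the inequality in (14).

Also $W\le e^{30r}\psi(-2s)\le e^L\psi(-\gamma)$. By (7), (9) and (11),
$$\frac{P_1}{P_2}=\frac{\eta H}{800sW}\ge\frac{K\gamma\psi_0}{6400sW}\ge\frac\gamma se^{-4L}.$$
The bound on $P_1$ follows. □

At the scale of one step, the second type contributes an almost quadratic penalty.

**Lemma IV.2.** Let $Y=Y_0+Y_1$ and $Z=Z_0+Z_1$. Suppose that $Y_0,Z_0$ are functions of $\tau$ bounded in absolute value by $200\gamma\eta$. Suppose that $Y_1,Z_1$ are fixed linear combinations of the signs, bounded in absolute value by $4\eta$. Then for $1\le t\le k$,
$$P_2E_2[\bar\ell'(m_{t-1}+Y)Z]=G_t\Big(\frac{16}{\eta^2}E[Y_1Z_1]+O(1/K)\Big).$$

*Proof.* Write $m=m_{t-1}$ and $\pi=\pi_{t-1}$. By (8), (9) and (12), we have $\psi(2\gamma)\le e^{-L}\pi\psi_0$. We first show that
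$$E_2\psi(m-3h)=O(\pi\psi_0),\qquad E_2\bar\ell''(m)=\pi H(1+O(1/K)).\tag{15}$$

In the first expectation, examples with $\tau\ge t-1$ contribute at most $e^3\pi\psi_0$. By (7), (9) and (12), those with $t-1-\tau=j\ge1$ and $m<3\gamma$ contribute at most
$$(1-q)q^{-j}\pi\cdot e^3\psi_0e^{-2\delta j}=e^3\pi\psi_0(1-q)q^j.$$
These terms sum to at most $e^3\pi\psi_0$. Examples with $m=3\gamma$ contribute at most $\psi(2\gamma)$.

In the second expectation, examples with $t-1-\tau\le N$ contribute exactly $\pi H$. The others contribute $O(\psi(2\gamma)/h)=O(e^{-L}\pi H)$, by (10) and (11). This proves (15).

Since $|Y|\le5\eta\le h$, Taylor's formula and (10) give
$$\bar\ell'(m+Y)=\bar\ell'(m)+\bar\ell''(m)Y+O\big(\eta^2h^{-2}\psi(m-3h)\big).$$
Multiply by $Z$ and take expectations. The signs are centered and independent of $\tau$, so the result is
$$E_2\bar\ell''(m)\,E[Y_1Z_1]+O\big(\gamma\eta\,\pi\psi_0+\gamma^2\eta^2\pi H+\eta^3h^{-2}\pi\psi_0\big).$$
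By (11), $\psi_0\le8hH$. Relative to $\eta^2\pi H$, the three errors are therefore $O(\gamma h/\eta)$, $O(\gamma^2)$ and $O(\eta/h)$. Each is $O(1/K)$. The lemma follows from (15) and $\pi=\pi_t(1+O(1/K))$. □

### E. Proof of Theorem IV.1

For $1\le t\le k$ and $u\in S$, put
$$\Phi(\theta)=f\big(v^{t-1}+\theta\eta(u-v^{t-1})\big)-f(v^{t-1}),\qquad0\le\theta\le1/\eta.$$
Write $\Phi=\Phi_1+\Phi_2$ for the contributions of the two types. Both are convex and vanish at zero. By (1), (13) and (14),
$$\Phi_1(\theta)\ge-1.2\,\theta G_t.\tag{16}$$

On type 2, every member of $\mathrm{co}(S)$ contains the same summand $\zeta$. Integrating it out replaces $\ell$ by $\bar\ell$. For $0\le\theta\le3$, Lemma IV.2 applies with
$$Z_0=\eta(\mu-m_{t-1}),\qquad Z_1=\frac\eta4(X-\eta a_{t-1}\xi_{t-1}),\qquad Y=\frac\eta4a_{t-1}\xi_{t-1}+\theta Z.$$
It gives, uniformly in the choice of the $a_i$,
$$\Phi_2'(\theta)=G_t\big(a_{t-1}E[X\xi_{t-1}]+\theta E[X^2]+O(1/K)\big).\tag{17}$$

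*The intended classifier.* For $u=u_t$, formula (17) reads
$$\Phi_2'(\theta)=G_t\big(-a_{t-1}^2+\theta(a_{t-1}^2+a_t^2)+O(1/K)\big).\tag{18}$$
Given $a_{t-1}$, the quantity $\Phi_2'(1)=G_t(a_t^2+O(1/K))$ is continuous in $a_t$. By the intermediate value theorem, we can choose $a_1,\dots,a_k\in[1/2,3/2]$ successively so that $\Phi_2'(1)=G_t$ at every step. Then $a_t=1+O(1/K)$ for all $t$.

By (1) and (14), $-G_t$ is a subgradient of $\Phi_1$ at $1$. Thus $\theta=1$, which corresponds to $v^t$, minimizes $\Phi$.

This minimizer is unique. Indeed, (9)–(11) and $\eta/h\le1/K$ show that $\bar\ell''>0$ within distance $4\eta$ of $z_0$. So the examples with $\tau\ge t$ make $\Phi_2$ strictly convex near $1$.

The subgradient inequality gives $\Phi_1(1)\le-G_t$. Integrating (18) gives $\Phi_2(1)=O(G_t/K)$. Hence
$$f(v^t)\le f(v^{t-1})-0.9\,G_t.\tag{19}$$

*The other fluctuating classifiers.* Let $u\notin\{u_0,u_t\}$. Then $E[X\xi_{t-1}]\ge0$ and $E[X^2]\ge2-O(1/K)$. By (16) and (17),
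$$\Phi(\theta)\ge G_t\big(\theta^2-1.2\,\theta-O(1/K)\big)\ge-0.4\,G_t\qquad(0\le\theta\le3).$$
The first inequality also gives $\Phi(3)>0$. By convexity, $\Phi(\theta)>0$ for all $\theta\ge3$. So no step toward $u$ achieves (19).

*The initial classifier.* Put $\bar f(m)=P_1E_1\ell(m)+P_2E_2\bar\ell(m)$. Jensen's inequality over the signs, together with $m_0\le m_{t-1}$, gives
$$f((1-\alpha)v^{t-1}+\alpha u_0)\ge\bar f((1-\alpha)m_{t-1}+\alpha m_0)\ge\bar f(m_{t-1}).$$
Apply Lemma IV.2 with $Z=\eta a_{t-1}\xi_{t-1}/4$ and $Y=\theta Z$, and integrate over $\theta\in[0,1]$. This gives
$$f(v^{t-1})-\bar f(m_{t-1})=G_t\big(1/2+O(1/K)\big)\le0.6\,G_t.$$
So no step toward $u_0$ achieves (19) either. By induction, the algorithm started at $v^0$ produces exactly $v^1,\dots,v^k$.

*The starting point.* Take $t=1$ and any $u\ne u_0$. By (16)–(18),
$$\Phi(3)\ge G_1\big(9-3\cdot2.2-O(1/K)\big)>0.$$
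Convexity gives $f(u)-f(v^0)=\Phi(1/\eta)>0$. Thus $v^0$ is the unique minimizer of $f$ over $S$.

Finally, a type 1 example with $\tau\ge k$ has $v^t=-2s\le-\gamma$ for every $t\le k$. By (12) and Lemma IV.1, these examples have probability $P_1\pi_k\ge(\gamma/2s)e^{-6L}$. □

*Remark IV.1.* The bounds also hold if each step first chooses $u\in S$ to maximize the weighted edge $E[\psi(v^{t-1})u]$ and then optimizes $\alpha$ exactly. The proof of Lemma III.1 applies to this rule, as does the two-point example. In the main construction, (14) and (17) show that $\eta E[\psi(v^{t-1})(u-v^{t-1})]$ is at least $1.9G_t$ for $u=u_t$ and at most $1.3G_t$ for every other $u$. So the iterates are unchanged.

### F. Proof of Theorem II.1

For very large $r$ we use the following version of Freund's bound [3].

**Lemma IV.3.** For every loss and every $\gamma<1/2$, we have $e_k(\ell,\gamma)\ge\frac18(1-4\gamma^2)^{k+1}$.

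*Proof.* Call the right side $\varepsilon$. Let $S$ consist of $n$ independent signs with mean $2\gamma$, and let $v$ be a convex combination of at most $k+1$ of them. If the signs were uniform, the event $v\le0$ would have probability at least $1/2$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of these signs, therefore gives
$$1/4\le P(v\le0)\,(1-4\gamma^2)^{-(k+1)}.$$
Thus $P(v\le0)\ge2\varepsilon$. For large $n$, the average of all $n$ signs is at least $\gamma$ with probability at least $1-\varepsilon$. Conditioning on that event gives a problem with margin $\gamma$ on which every such $v$ has error at least $\varepsilon$. □

*Proof of Theorem II.1.* Take $C_0=10^8$.

(a) For the upper bound on the error, use Theorem III.2 and (3) with $p=\min\{r,10^{-8}\gamma^2k\}$. For the lower bound when $r\le\gamma^2k$, use Theorem IV.1 with $s=\gamma$ and $Q=r$, noting that $r\le\gamma\sqrt{rk}$. When $r>\gamma^2k$, use Lemma IV.3.

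(b) Put $Q=\ln(R/\gamma)$ and $r=Q/\ln(1/\gamma)$. We must show that the exponent has order $\gamma\sqrt{rk}$.

For the upper bound on the error, take
$$p=1+\frac{\ln(R/2)}{2\ln(1/\gamma)}\in[r/2,\,r].$$
Since $1+1/\gamma\le\gamma^{-2}$, (3) gives $R(\ell_p)\le R$. The hypothesis on $k$ implies $\gamma^2k\ge10^8p$, so Theorem III.2 applies.

For the lower bound, let $R(\ell)\le R$. Consider the scales $s=2^i\gamma$ with $0\le i<\lceil\ln(1/\gamma)\rceil$. All are at most $\gamma^{1-\ln2}\le1/100$. The product of the ratios $\psi(-2s)/\psi(-s)$ over these scales is at most $R$, so one ratio is at most $e^r$. Condition (6) holds at that scale. Also $\gamma/s\ge e^{-Q}$, and the hypothesis on $k$ gives $Q\le\gamma\sqrt{rk}$. Theorem IV.1 completes the proof. □

## V. Examples

Throughout this section, $\gamma\le\gamma_0$ and $\gamma^2k\ge C_0$.

### A. Logistic regression boosting

The logistic loss satisfies $r_\gamma\le1$ at every scale. Theorem IV.1 and the case $p=1$ of Theorem III.2 give
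$$\inf_{A>0}e_k\big(\ln(1+e^{-Az}),\gamma\big)=\exp\big(-\Theta(\gamma\sqrt k)\big).$$
For small $\varepsilon$, the number of rounds needed to guarantee error $\varepsilon$ is therefore $\Theta(\gamma^{-2}\ln^2(1/\varepsilon))$. This exceeds the number needed by Adaboost by a factor of order $\ln(1/\varepsilon)$.

### B. Lipschitz and polynomial losses

Let $\ell(z)=\ell_0(Az)$, where $\ell_0$ is a $\Lambda$-Lipschitz loss with left derivative $-b<0$ at zero. Then $r_\gamma(\ell)\le\ln(\Lambda/b)$ for every $A$. Similarly, $\ell(z)=(1-Az)_+^p$ with $p\ge1$ has $r_\gamma(\ell)\le(p-1)\ln2$.

For each such family, the worst-case error is at least $\exp(-C'\gamma\sqrt k)$ at every scale, where $C'$ depends only on the family. This proves the remark in [1] for these losses. None of them improves the order of the logistic exponent.

### C. Adaboost and weight clipping

Suppose that a loss guarantees error $\exp(-\beta\gamma^2k)$ for some $\beta>0$. Theorem II.1(a) forces
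$$\max\{1,r_\gamma(\ell)\}\ge c\beta^2\gamma^2k$$
for an absolute constant $c>0$. The scale $A=\gamma(k+2)/18$ used in [1] gives the exponential loss $r_\gamma=\gamma^2(k+2)/18$. Its local sensitivity thus has the least order compatible with its speed.

One might try to retain this speed by clipping the exponential weights, so that $\psi(z)=\min\{R,e^{-Az}\}$ with $R\ge2$. If $A\ge100\ln R$, then (6) holds with $s=1/100$, $r=1$ and $Q=1+\ln R$. Hence
$$e_k(\ell,\gamma)\ge\gamma\,(eR)^{-C}e^{-C\gamma\sqrt k}.$$
For large $k$, the exponent has the logistic order, with a constant independent of $R$. By Theorem II.1(b), spending the same ratio $R$ on polynomial growth gains a factor of order $\sqrt{1+\ln R/\ln(1/\gamma)}$ in the exponent.

## VI. Conclusion

On separable data, the logistic bound of [1] can be improved from polynomial to root-exponential. For small margins, the order of that exponent is optimal. It is one end of a trade-off that covers all convex nonincreasing losses: the best exponent grows as the square root of the local sensitivity until it reaches the order of Adaboost's exponent.

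We have not optimized the constants, including $\gamma_0$. The hard problem depends on the loss and on $k$, and it uses real-valued classifiers and a distribution that need not have finite support. The lower bound does not cover procedures that change the loss during the run or reoptimize all earlier coefficients.
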